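\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\begin{document}

\title{A Short Proof for Decentralized Intermittent Feedback Adaptive Control
of Non-triangular Systems under an Explicit Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the theorem of Sun, Huang and Song on interconnected systems
with non-triangular uncertainties of linear growth, globally Lipschitz
nonlinearities and bounded time-varying parameters, where states and inputs are
both event-triggered. For their controller and assumptions, and provided that
one scalar gain inequality holds in each subsystem, we give a short proof that
all signals are globally uniformly bounded, that the outputs approach a residual
set whose guaranteed radius can be reduced by tuning, and that Zeno behavior is
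absent. A telescoping sum and a quadratic form in two variables replace the
recursive Lyapunov construction and the two auxiliary lemmas of the original
argument. Our gain inequality follows from the inequalities on which the original
proof relies, and the original Lyapunov estimate is recovered with the same
constants. The inequality can be met for any bounded parameter variation and any
thresholds once the unmatched couplings are weak enough. Examples show that some
such restriction is unavoidable, and that the input channel, although Zeno-free,
need not have a minimum inter-event time.
\end{abstract}

\begin{IEEEkeywords}
Adaptive backstepping, decentralized control, event-triggering, non-triangular
uncertainties.
\end{IEEEkeywords}

\section{Introduction}

Large interconnected plants are usually run by local controllers whose sensors
and actuators share a network. Event-triggered control reduces the traffic by
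sending a signal only after it has changed appreciably \cite{tabuada}. In
adaptive backstepping \cite{kkk}, triggering of the input was treated in
\cite{xing}. Triggering of the states is more delicate, because a held signal
cannot be differentiated. Solutions were given for quantized states in
\cite{zhou} and for triggered states in \cite{wang,zhang}.

Two further developments concern the plant model. Cai \emph{et al.}
\cite{cai17,cai23} admitted non-triangular uncertainties by exploiting a linear
relation between the states and the backstepping errors. Chen and Astolfi
\cite{chen} admitted time-varying parameters by comparing the estimate with a
constant vector. Sun, Huang and Song \cite{sun} combined these ideas with
triggering of both states and inputs. Their main result, Theorem~2 of
\cite{sun}, asserts global uniform boundedness, an adjustable residual set and
the absence of Zeno behavior.\footnote{All comparisons and equation numbers refer
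to the arXiv version of \cite{sun}. We have not compared it with the text of the
journal version.} Its proof uses an $n_i$-step Lyapunov recursion, a lemma on the
coordinate change, a lemma that propagates the triggering errors through the
virtual controls, and a five-term estimate of their effect. Later work such as
\cite{tan,sun25} studies other plants and controllers, and we know of no other
proof of this theorem.

In this note we shorten the proof and keep the controller and the Lyapunov
function of \cite{sun}. Two observations suffice. First, the backstepping errors
obey a constant linear system whose off-diagonal part is skew-symmetric, as is
classical \cite{kkk}, so all steps can be summed at once. Second, if the
parameter error is multiplied by the \emph{held} regressor, the adaptive terms
cancel up to a single product. We recall a similar regrouping from \cite{zhou}
and do not claim the device as new. Together, the two observations reduce
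stability to the sign of a quadratic form in two variables.

The hypotheses need one comment. Theorem~2 of \cite{sun} lists no gain condition,
but its proof requires two inequalities, $c_i^*>0$ and $\sigma_i^*>0$, which are
to be obtained by raising the gains. That is not always possible, and without any
condition the statement is false (Example~2). We therefore state the condition
explicitly. It is weaker than the pair required in \cite{sun}, so every design
covered by the original proof is covered here (Proposition~1).

\section{Problem Formulation}

For $i=1,\dots,N$, the $i$th subsystem is
\begin{equation}\label{plant}
\begin{aligned}
\dot x_{i,k}&=x_{i,k+1}+\textstyle\sum_{j=1}^N f_{ij,k}(x_j,u_j,t),
\qquad k<n_i,\\
\dot x_{i,n_i}&=u_i+\varphi_i^T(x_i)\theta_i(t)+\psi_i(x_i)
+\textstyle\sum_{j=1}^N f_{ij,n_i}(x_j,u_j,t),
\end{aligned}
\end{equation}
with state $x_i\in\mathbb R^{n_i}$, scalar input $u_i$ and output $y_i=x_{i,1}$.
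The maps $\varphi_i,\psi_i$ are known, whereas $\theta_i$ and $f_{ij,k}$ are not.
We call $k$ the \emph{level}, and the terms $f_{ij,k}$ with $k<n_i$
\emph{unmatched}. Norms are Euclidean or induced. The goal is to show that, under
local intermittent feedback,
\begin{itemize}
\item all signals stay bounded and the outputs approach an adjustable
neighborhood of zero;
\item transmissions do not accumulate in finite time.
\end{itemize}
The assumptions are those of \cite{sun}.

\textbf{Assumption 1.} There are constants $\hbar_{ij,k},\epsilon_{ij,k}\ge0$
with $|f_{ij,k}(x_j,u_j,t)|\le\hbar_{ij,k}\|x_j\|+\epsilon_{ij,k}$.

\textbf{Assumption 2.} Each $\theta_i$ is piecewise continuous and bounded. We
fix any constant vector $\kappa_i$ and number $\beta_i$ with
$\|\theta_i(t)-\kappa_i\|\le\beta_i$ for all $t$.

\textbf{Assumption 3.} The maps $\varphi_i$ and $\psi_i$ are globally Lipschitz,
with constants $L_i$ and $L_{\psi_i}$, and $\varphi_i(0)=0$.

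\textbf{Remark 1.} As is tacit in \cite{sun}, the $f_{ij,k}$ are regular enough
for local Carath\'eodory solutions to exist, for instance continuous in
$(x_j,u_j)$ and measurable in $t$. Uniqueness is not needed. Differential
relations are understood almost everywhere.

\section{Decentralized Backstepping in Continuous Form}

Put $z_{i,0}=\alpha_{i,0}=0$. For $k=1,\dots,n_i$, the errors and virtual
controls of \cite{sun} are
\begin{align}
z_{i,k}&=x_{i,k}-\alpha_{i,k-1},\qquad
\alpha_{i,k}=-d_{i,k}z_{i,k}-z_{i,k-1}+\sum_{l<k}\xi^i_{k-1,l}\,x_{i,l+1},
\label{alpha}\\
d_{i,k}&=c_{i,k}+\Big(1+\sum_{l<k}(\xi^i_{k-1,l})^2\Big)
\sum_{j=1}^N\Big(\frac1{4\varpi_{ij,k,1}}+\frac1{4\varpi_{ij,k,2}}\Big),
\label{d}
\end{align}
where $\xi^i_{k-1,l}=\partial\alpha_{i,k-1}/\partial x_{i,l}$, and
$c_{i,k},\varpi_{ij,k,1},\varpi_{ij,k,2}>0$ are the design parameters of level
$k$. By induction, $\alpha_{i,k}$ is a linear form in $x_{i,1},\dots,x_{i,k}$.
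Hence $z_i=T_ix_i$, where $T_i$ is constant and lower triangular, with
$T_{i,kk}=1$ and $T_{i,kl}=-\xi^i_{k-1,l}$ for $l<k$. The parameters of level
$n_i$ do not enter $T_i$. Set
\begin{equation}\label{gE}
\rho_i=\|T_i^{-1}\|,\qquad
g_j=\sum_{i=1}^N\sum_{l\le k\le n_i}\varpi_{ij,k,1}\hbar_{ij,l}^2,\qquad
E=\sum_{i,j=1}^N\sum_{l\le k\le n_i}\varpi_{ij,k,2}\epsilon_{ij,l}^2 ,
\end{equation}
where the inner sums run over both $k$ and $l$.

\textbf{Lemma 1.} Under Assumption~1, let
$m_i=u_i+\varphi_i^T(x_i)\theta_i+\psi_i(x_i)-\alpha_{i,n_i}$. For any inputs,
the solutions of \eqref{plant} satisfy
\begin{equation}\label{energy}
\sum_i z_i^T\dot z_i\le E+\sum_i\Big(-\sum_kc_{i,k}z_{i,k}^2
+g_i\|x_i\|^2+z_{i,n_i}m_i\Big).
\end{equation}

\textbf{Proof.} With the convention $z_{i,n_i+1}=m_i$, equations \eqref{plant}
and \eqref{alpha} give, for every $k$,
\[
\dot z_{i,k}=z_{i,k+1}-z_{i,k-1}-d_{i,k}z_{i,k}
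+\sum_j\sum_{l\le k}T_{i,kl}f_{ij,l}.
\]
Multiply by $z_{i,k}$ and sum over $k$. The first two terms telescope to
$z_{i,n_i}m_i$. For the last one, Young's inequality gives
\[
|z_{i,k}T_{i,kl}f_{ij,l}|\le
\Big(\frac1{4\varpi_{ij,k,1}}+\frac1{4\varpi_{ij,k,2}}\Big)T_{i,kl}^2z_{i,k}^2
+\varpi_{ij,k,1}\hbar_{ij,l}^2\|x_j\|^2+\varpi_{ij,k,2}\epsilon_{ij,l}^2 .
\]
By \eqref{d}, the multiples of $z_{i,k}^2$ add up over $j$ and $l$ to
$(d_{i,k}-c_{i,k})z_{i,k}^2$. Summing over $i$ yields \eqref{energy}.
\hfill$\blacksquare$

\section{Decentralized Event-triggered Adaptive Backstepping Control}

\subsection{Event Triggering Mechanism}

Each state $x_{i,k}$ and each computed control $v_i$ has its own channel, with
threshold $\Delta x_{i,k}>0$ or $\Delta u_i>0$. A signal $s$ with threshold
$\Delta s$ is transmitted at the instants
\begin{equation}\label{etm}
t_0=0,\qquad t_{l+1}=\inf\{t>t_l:\ |s(t)-s(t_l)|>\Delta s\},
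\end{equation}
and is held constant in between. The held value of $x_{i,k}$ is $\bar x_{i,k}$,
and that of $v_i$ is the applied input $u_i$. At a common instant, states are
updated before inputs. Thus
\begin{equation}\label{box}
|x_{i,k}-\bar x_{i,k}|\le\Delta x_{i,k}\quad(k=1,\dots,n_i),
\qquad |v_i-u_i|\le\Delta u_i .
\end{equation}

\subsection{Controller and Gain Condition}

The scheme of \cite{sun} evaluates \eqref{alpha} at the held state. With
$\bar z_i=T_i\bar x_i$, it reads
\begin{equation}\label{ctrl}
v_i=\alpha_{i,n_i}(\bar x_i)-\varphi_i^T(\bar x_i)\hat\theta_i-\psi_i(\bar x_i),
\qquad
\dot{\hat\theta}_i=\Gamma_i\big[-\sigma_i\hat\theta_i
+\varphi_i(\bar x_i)\bar z_{i,n_i}\big],
\end{equation}
where $\sigma_i>0$ and $\Gamma_i$ is symmetric positive definite.

The map $h_i(x)=\alpha_{i,n_i}(x)-\varphi_i^T(x)\kappa_i-\psi_i(x)$ is globally
Lipschitz. Taking suprema over all pairs $x_i,\bar x_i$ allowed by \eqref{box},
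define
\[
e_i=\sup\|x_i-\bar x_i\|,\qquad
\zeta_i=\sup|z_{i,n_i}-\bar z_{i,n_i}|,\qquad
w_i=\Delta u_i+\sup|h_i(x_i)-h_i(\bar x_i)| .
\]
These numbers are finite and, for fixed gains, tend to zero with the thresholds.
With $\underline c_i=\min_kc_{i,k}$, let
\begin{equation}\label{ab}
a_i=\min_{0\le\eta\le1}\big\{\underline c_i+(c_{i,n_i}-\underline c_i)\eta^2
-\beta_iL_i\rho_i\eta\big\}-g_i\rho_i^2,\qquad b_i=L_i\rho_i\zeta_i .
\end{equation}
The gain condition is
\begin{equation}\label{G}
4a_i\sigma_i>b_i^2,\qquad i=1,\dots,N .
\end{equation}
To describe the effect of tuning, let $g_i^\circ$ and $E^\circ$ be the sums
\eqref{gE} without the terms of the last level, and put
\[
a_i^\circ=\min_{k<n_i}c_{i,k}-g_i^\circ\rho_i^2,\qquad
R^\circ=\big(2E^\circ/\min_ia_i^\circ\big)^{1/2},
\]
with $a_i^\circ=\infty$ if $n_i=1$. Finally, let
\[
\tilde\theta_i=\kappa_i-\hat\theta_i,\qquad
V=\tfrac12\sum_i\big(\|z_i\|^2+\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i\big).
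\]

\textbf{Theorem 1.} Let the plant \eqref{plant} satisfy Assumptions 1--3, apply
\eqref{etm} and \eqref{ctrl}, and suppose that \eqref{G} holds. Then:
\begin{itemize}
\item[i)] every solution extends to $[0,\infty)$, and all closed-loop signals are
globally uniformly bounded;
\item[ii)] $\sum_iy_i^2(t)\le2V(0)e^{-\ell t}+R^2$, where $\ell>0$ and $R$ do not
depend on the initial state. The radius $R$ exceeds $R^\circ$, and it can be
brought arbitrarily close to $R^\circ$, with \eqref{G} still valid, by retuning
the last-level parameters, $\sigma_i$, $\Gamma_i$ and the thresholds;
\item[iii)] there is no Zeno behavior. Each state channel has a positive minimum
inter-event time, and any time window of length $\tau$ contains at most
$C(1+\tau)$ events in total, where $C$ depends on the initial state only through
a bound on $V(0)$.
\end{itemize}

\textbf{Proof.} Take a solution on a maximal interval $[0,t^*)$ whose compact
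subintervals contain finitely many events. The function $V$ involves no held
values, so it is locally absolutely continuous.

\textbf{1) Stability analysis.} We drop the index $i$ for the moment, and write
$p=\|z\|$ and $q=\|\tilde\theta\|$. By \eqref{ctrl},
$v=h(\bar x)+\varphi^T(\bar x)\tilde\theta$. The term $m$ of Lemma~1 is therefore
\[
m=\varphi^T(\bar x)\tilde\theta+\varphi^T(x)(\theta-\kappa)
+\big[u-v+h(\bar x)-h(x)\big].
\]
The bracket is at most $w$ in absolute value, $\|\varphi(x)\|\le L\rho p$, and
$\|\varphi(\bar x)\|\le L(\rho p+e)$. Hence the adaptive law gives
\begin{align*}
z_nm-\tilde\theta^T\Gamma^{-1}\dot{\hat\theta}
&=(z_n-\bar z_n)\varphi^T(\bar x)\tilde\theta+z_n\varphi^T(x)(\theta-\kappa)
+z_n\big[u-v+h(\bar x)-h(x)\big]+\sigma\tilde\theta^T(\kappa-\tilde\theta)\\
&\le bpq+\beta L\rho p|z_n|+wp+rq-\sigma q^2,
\qquad r:=\sigma\|\kappa\|+L\zeta e .
\end{align*}
Writing $|z_n|=\eta p$ with $0\le\eta\le1$, we get from \eqref{ab} that
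$\sum_kc_kz_k^2-g\|x\|^2-\beta L\rho p|z_n|\ge ap^2$. Lemma~1 now yields
\begin{equation}\label{key}
\dot V\le E+\sum_i\big(-a_ip_i^2+b_ip_iq_i-\sigma_iq_i^2+w_ip_i+r_iq_i\big).
\end{equation}
Condition \eqref{G} says that the quadratic part is negative definite. Indeed,
$\gamma:=1-\max_ib_i/(2\sqrt{a_i\sigma_i})$ lies in $(0,1]$, and
$b_ip_iq_i\le(1-\gamma)(a_ip_i^2+\sigma_iq_i^2)$. Absorbing the linear terms in
half of the remaining $\gamma(a_ip_i^2+\sigma_iq_i^2)$ gives
$\dot V\le-\ell V+\Lambda$, where
\begin{equation}\label{lL}
\ell=\gamma\min_i\min\{a_i,\sigma_i\lambda_{\min}(\Gamma_i)\},\qquad
\Lambda=E+\frac1{2\gamma}\sum_i\Big(\frac{w_i^2}{a_i}+\frac{r_i^2}{\sigma_i}\Big).
\end{equation}
Thus $V(t)\le V(0)e^{-\ell t}+\Lambda/\ell$ on $[0,t^*)$. This bounds $z_i$ and
$\hat\theta_i$, and then $x_i$, $\bar x_i$, $v_i$ and $u_i$, in terms of $V(0)$.
Since $y_i=z_{i,1}$, it also gives the estimate in ii) with
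$R^2=2\Lambda/\ell$.

\textbf{2) Exclusion of Zeno behavior.} These bounds provide $M>0$ such that
$\|\dot x_i\|\le M$ and, between the state events of subsystem $i$,
$|\dot v_i|=|\varphi_i^T(\bar x_i)\dot{\hat\theta}_i|\le M$. Events of $x_{i,k}$
are therefore at least $\Delta x_{i,k}/M$ apart. Consecutive events
$t_l<t_{l+1}$ of $v_i$ are at least $\Delta u_i/M$ apart, unless $(t_l,t_{l+1}]$
contains a state event of subsystem $i$. So, in a window of length $\tau$, this
subsystem has at most $\nu_i=\sum_k(1+M\tau/\Delta x_{i,k})$ state events and at
most $1+\nu_i+M\tau/\Delta u_i$ input events.

If $t^*$ were finite, there would be finitely many events before it. The
Lipschitz functions $x_i,\hat\theta_i$ would have limits at $t^*$, and the
solution could be continued. Hence $t^*=\infty$, which proves i) and iii).

\textbf{3) Performance analysis.} Taking $\eta=0$ in \eqref{ab} shows that
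$a_i\le a_i^\circ$. Since $\ell\le\min_ia_i$ and $\Lambda>E\ge E^\circ$, we have
$R>R^\circ$. Changing the last-level parameters does not affect $\rho_i$ or
$R^\circ$, and
\begin{equation}\label{limit}
a_i\to a_i^\circ,\quad E\to E^\circ\qquad\text{as all }\ c_{i,n_i}\to\infty,\quad
\varpi_{ij,n_i,1}\to0,\quad\varpi_{ij,n_i,2}\to0 .
\end{equation}
Fix these parameters so that all $a_i>0$ and $2E/\min_ia_i$ is close to
$(R^\circ)^2$. Next take $\sigma_i$ small and
$\lambda_{\min}(\Gamma_i)\ge a_i/\sigma_i$. As the thresholds then tend to zero,
$b_i,w_i\to0$ and $r_i\to\sigma_i\|\kappa_i\|$. So \eqref{G} eventually holds,
$\gamma\to1$, and
\[
R^2\to\Big(2E+\sum_i\sigma_i\|\kappa_i\|^2\Big)\Big/\min_ia_i ,
\]
which is as close to $(R^\circ)^2$ as desired. \hfill$\blacksquare$

The next statement is not used in the proof. It shows that nothing established in
\cite{sun} is lost, including its performance bound for fixed thresholds.

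\textbf{Proposition 1.} If the inequalities $c_i^*>0$ and $\sigma_i^*>0$ required
in the proof of \cite[Theorem~2]{sun} hold for all $i$, then so does \eqref{G}.
Moreover, \eqref{key} implies the final Lyapunov estimate \cite[(52)]{sun} with
the same constants.

\textbf{Proof.} See the Appendix.

\textbf{Remark 2.} Fix the parameters of the levels $k<n_i$. Then \eqref{G} can
be met if and only if all $a_i^\circ>0$. Necessity follows from
$a_i\le a_i^\circ$. For sufficiency, make $a_i>0$ by \eqref{limit} and take
$\sigma_i>b_i^2/(4a_i)$. The choice is not circular, because $\rho_i$ and $b_i$
are already fixed. Only the unmatched gains $\hbar_{ij,k}$, $k<n_i$, are thereby
restricted. The matched couplings, the offsets $\epsilon_{ij,k}$, the constants
$\beta_i,L_i,L_{\psi_i}$ and the thresholds are arbitrary. As with the
inequalities of \cite{sun}, checking \eqref{G} requires upper bounds on the
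unknown constants that it contains.

\textbf{Remark 3.} The residual set can be made arbitrarily small in two cases.
If the unmatched offsets $\epsilon_{ij,k}$ vanish and all $a_i^\circ>0$, then
$R^\circ=0$. If the unmatched gains $\hbar_{ij,k}$ vanish, then
$a_i^\circ=\min_{k<n_i}c_{i,k}$, and $R^\circ\to0$ as the $c_{i,k}$ grow.
Example~3 shows that this is impossible in general.

\textbf{Remark 4.} The continuous scheme of \cite[Theorem~1]{sun} needs no
separate analysis. Parts 1) and 3) apply with $\bar x_i=x_i$, $u_i=v_i$ and
$e_i=\zeta_i=w_i=0$, except that $R>R^\circ$ becomes $R\ge R^\circ$. Condition
\eqref{G} reduces to $a_i>0$, which by \eqref{alower} follows from the inequality
required there.

\textbf{Remark 5.} The dwell-time argument for a single sensor is standard; see,
e.g., \cite{mazo}. It does not extend to the input channel, because $v_i$ jumps
at the state events. This is why part 2) counts events. The proof in \cite{sun}
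also asserts a minimum inter-event time for the input. That assertion goes beyond
the statement of its theorem and fails in general (Example~4).

\section{Verification by Examples}

The following examples are analytical. The first compares the gain conditions,
and the others show why the restrictions in Theorem~1 are present. In
Examples~2--4 we take $N=1$ and $\varphi=\psi=0$, and omit subsystem indices.

\textbf{Example 1 (the condition is strictly weaker).} Let $N=2$, $n_i=2$,
$\varphi_i=x_{i,1}$, $\psi_i=0$ and $\theta_i=\sin t$, so that $\kappa_i=0$ and
$\beta_i=L_i=1$. Let $\hbar_{ii,k}=0.1$ and $\hbar_{ij,k}=0.15$ for $j\ne i$.
Choose $c_{i,1}=1$, $c_{i,2}=9$, all $\varpi=1$, and
$\sigma_i=\Delta x_{i,k}=0.01$. Then $d_{i,1}=2$, $\rho_i=1+\sqrt2$,
$g_i=0.0975$ and $\zeta_i=0.03$. Hence
$a_i=1-(1/32+0.0975)\rho_i^2>0.24$ and $b_i^2<0.006$, so \eqref{G} holds.

In contrast, every choice of gains has
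$\|T_i^{-1}\|_F^2\ge1+d_{i,1}^2>2c_{i,1}$, and every admissible $\beta_i,L_i$ has
$\beta_iL_i^2\ge1$. By \eqref{cstar} below, $c_i^*<0$ for all gains.

\textbf{Example 2 (some condition is needed).} Let $n=2$, $f_1=x_1-x_2$ and
$f_2=0$. Assumptions 1--3 hold, yet $\dot x_1=x_1$ under every input. No
controller achieves boundedness when $x_1(0)\ne0$.

\textbf{Example 3 (limits on the residual set).} Let $n=3$, $f_2=f_3=0$ and
$f_1=-\hbar x_3+\omega(t)$, where $|\omega|\le\epsilon$ and $\hbar,\epsilon>0$.
For small $\hbar$, Remark~2 shows that \eqref{G} can be met. The plant has an
unstable zero, since $\chi=x_1+\hbar x_2$ obeys
$\dot\chi=(\chi-y)/\hbar+\omega$. Suppose that a causal controller keeps the
state bounded and achieves $|y|\le R'<\hbar\epsilon$ after a time $t_1$
independent of $\omega$. Let $\omega=0$ before $t_1$. If $\chi(t_1)\ge0$, let
$\omega=\epsilon$ afterwards. Then
$\dot\chi\ge\chi/\hbar+\epsilon-R'/\hbar$, so $\chi\to\infty$, a contradiction.
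The case $\chi(t_1)<0$ is symmetric. Thus the estimate in ii) can never hold with
$R<\hbar\epsilon$.

The thresholds must also take part in the tuning. Starting from $x(0)=0$, a
nonnegative pulse $\omega$ of area $\Delta x_1$ moves $y$ permanently to
$\Delta x_1$ and causes no event, whatever the gains.

\textbf{Example 4 (no dwell time for the input).} Let $n=2$, so that
$v=K_1\bar x_1+K_2\bar x_2$ with $K_1=-(1+d_1d_2)$ and $K_2=-(d_1+d_2)$. Take
$2\Delta u<\min_k|K_k|\Delta x_k$. Feed the signals
\[
x_1=\tfrac32\Delta x_1\sin t,\qquad x_2=\tfrac32\Delta x_2\sin(\sqrt2\,t)
\]
to the controller, and let $u$ be the resulting bounded input. They form a
closed-loop solution for the bounded functions of time $f_1=\dot x_1-x_2$ and
$f_2=\dot x_2-u$. Here $a=\underline c$ and $b=0$, so \eqref{G} holds.

Each $\bar x_k$ cycles through $0,\Delta x_k,0,-\Delta x_k$, with an event at
every zero of $x_k$. Positive multiples of $\pi$ and of $\pi/\sqrt2$ never
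coincide but come arbitrarily close. Once two of them are closer than the event
spacing of either state channel, only one state is updated at each. Then $v$
jumps by more than $2\Delta u$ at both instants, and both are input events. The
input inter-event times therefore have infimum zero.

\section{Conclusion}

Under Assumptions 1--3 and the gain condition \eqref{G}, the conclusions of the
main theorem of \cite{sun} follow from one telescoping sum, one quadratic form
and a count of events. The condition is weaker than the one used in the original
proof, and it can be met whenever the unmatched couplings are weak enough. It is
only sufficient, and we have not determined the largest unmatched coupling that
the controller tolerates.

\appendix
\textbf{Proof of Proposition 1.} We drop the index $i$. The quantities $k_\theta$
and $\beta_\theta$ of \cite{sun} are our $\kappa$ and $\beta$, and its matrix
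$A^{-1}B$ is $T^{-1}$. Put $\mu=\|T^{-1}\|_F\ge\rho$. Let $\Delta x$,
$\Delta z_n$ and $\Delta\alpha_n$ be the bounds used there for $\|x-\bar x\|$,
$|z_n-\bar z_n|$ and $|\alpha_n(x)-\alpha_n(\bar x)|$ under \eqref{box}. The
constants of \cite{sun} are
\begin{gather}
\lambda_1=\Delta u+\Delta\alpha_n+(L_\psi+L\|\kappa\|)\Delta x,\qquad
\delta_1=L\mu\Delta z_n+2L\Delta x,\qquad
\delta_2=L\Delta x\Delta z_n,\nonumber\\
c^*=\underline c-g\mu^2-\tfrac12\beta(L^2\mu^2+1)-\tfrac12(\lambda_1+\delta_1),
\qquad \sigma^*=\tfrac12(\sigma-\delta_1-\delta_2).\label{cstar}
\end{gather}
The definitions give $w\le\lambda_1$, $b\le\delta_1$ and
$r\le\sigma\|\kappa\|+\delta_2$. From \eqref{ab} and $2L\mu\le L^2\mu^2+1$,
\begin{equation}\label{alower}
a\ge\underline c-g\mu^2-\tfrac12\beta(L^2\mu^2+1)
=c^*+\tfrac12(\lambda_1+\delta_1).
\end{equation}
If $c^*,\sigma^*>0$, then $a>b/2$ and $\sigma>b$, which implies \eqref{G}.
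Finally, use $2pq\le p^2+q^2$, $2p\le p^2+1$, $2q\le q^2+1$ and
$2\|\kappa\|q\le\|\kappa\|^2+q^2$ in \eqref{key}. This gives
\[
\dot V\le-\sum_i\big(c_i^*p_i^2+\sigma_i^*q_i^2\big)+E
+\tfrac12\sum_i\big(\sigma_i\|\kappa_i\|^2+\lambda_{i,1}+\delta_{i,2}\big),
\]
which is \cite[(52)]{sun}. \hfill$\blacksquare$

\end{document}
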